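# Augmented-Sparse Cones Beyond the Reach of Extended Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a class of nonsymmetric cones that an interior point method can handle almost as cheaply as a second-order cone, but that cannot be modelled with small cones. Each has a barrier whose parameter is an absolute constant and whose Hessian is a multiple of the identity plus a matrix of rank at most 16. For an explicit member of the class, every exact extended formulation contains a cone with more than one third of the original dimension, whichever cones it uses and however many. For another member, of dimension $n+6$, every formulation with accuracy $n^{-15}$ has a KKT matrix of treewidth $\Omega(n)$. Its sparse LDL factorization therefore costs $\Omega(n^3)$, against $O(n)$ for the natural formulation.

## 1 Literature Review

A conic solver can treat a complicated constraint in two ways. An *extended formulation* rewrites it with auxiliary variables and simple cones. A *natural formulation* keeps the original cone and supplies a logarithmically homogeneous self-concordant barrier (LHSCB) for it. Interior point methods (IPMs) for nonsymmetric cones need only such a barrier, and take $O(\sqrt\nu\ln(1/\epsilon))$ iterations when its parameter is $\nu$ [1, 2]. Coey, Kapelevich and Vielma [3] report that natural formulations are often faster.

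Their main drawback is the dense Hessian of a large cone. ECOS [4] avoids this for second-order cones by exploiting a diagonal plus low-rank structure. Chen and Goulart [5] formalize the idea as *augmented sparsity* and establish it for generalized power, power mean and relative entropy cones. All of these cones, however, also have sparse extended formulations of linear size over three-dimensional cones [6, 7], so the gain in linear algebra is a constant factor. This leaves open whether augmented sparsity is only a better implementation of extended formulations, or enlarges the class of constraints that can be handled at linear cost.

Lower bounds for extended formulations rest on the factorization theorem of Gouveia, Parrilo and Thomas [8]. Fawzi [9], Averkov [10] and Saunderson [11] use neighborliness to show that semidefinite cones and cones of nonnegative polynomials need large factors. The standard barriers of those cones have dense Hessians and growing parameters. Scheiderer [12] gives local algebraic obstructions to semidefinite lifts, and some hyperbolicity cones have recently been shown to have no such lift [13]. These results do not concern arbitrary small cones or structured Hessians. Faenza, Muñoz and Pokutta [14] study the treewidth of formulations of 0/1 sets. To our knowledge, no earlier result separates augmented sparsity from extended formulations.

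Our contributions are:

1. A class of augmented-sparse cones with constant barrier parameter (Theorems 1 and 2).
2. An explicit cone in the class with no exact formulation over small cones (Theorem 3).
3. A cone in the class with no sparse approximate formulation (Theorem 4).

Both lower bounds are linear in the dimension, and hence optimal up to a constant factor. The first adapts the principle that solutions of functional equations are automatically regular [15], and works at a generic point as in [12]. The second uses the sign-pattern counting of Alon, Frankl and Rödl [16].

Sections 2 and 3 fix the definitions. Section 4 introduces the cones and their barriers. Exact and approximate formulations are treated in Sections 5 and 6, and Section 7 concludes.

**Notation.** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $[n]=\{1,\dots,n\}$. Directional derivatives are written $D^if[h,\dots,h]$. The entrywise product is $\circ$, and $x_-$ is the entrywise negative part of $x$. Costs count arithmetic operations and evaluations of elementary functions.

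## 2 Problem Description

### 2.1 Extended formulations and the KKT system

An extended formulation of a convex set $\mathcal C$ is a description

$$\mathcal C=\{z:\ \exists\,\zeta,\ \ b-A(z,\zeta)\in\mathcal K_1\times\dots\times\mathcal K_N\},\tag{1}$$

where the $\mathcal K_j$ are closed convex cones. An equation is a factor $\{0\}\subset\mathbb R$. We do not restrict $N$, the length of $\zeta$ or the real data, and the cones need not be semialgebraic or computable.

An IPM applied to (1) factorizes a matrix containing

$$\begin{bmatrix}0&A^\top\\A&-H\end{bmatrix},$$

where $H$ has one dense diagonal block for each cone. We call its sparsity graph the *KKT graph*. Two standard facts hold if this graph has treewidth $w$ [17]:

- Every elimination order produces a dense triangle of order $w+1$ in the factor, so sparse LDL factorization costs $\Omega(w^3)$.
- For any vertex set $X$, one can delete at most $w+1$ vertices and divide the rest into two mutually nonadjacent parts, each containing at most $2|X|/3$ vertices of $X$.

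### 2.2 Barrier functions

We write *$\nu$-barrier* for a self-concordant barrier with parameter $\nu$. We use two known rules.

**Composition** ([18, Theorem 5.4.4]). Let $f$ be a $\nu$-barrier for $\mathcal Q$, and let $\Phi$ be a $\nu'$-barrier for a cone $\mathcal L$. Let $\psi$ be a $C^3$ map on $\operatorname{int}\mathcal Q$ that is concave with respect to $\mathcal L$ and takes some value in $\operatorname{int}\mathcal L$. Suppose that, for some $\beta\ge1$,

$$-3\beta D^2\psi(s)[h,h]-D^3\psi(s)[h,h,h]\in\mathcal L\quad\text{whenever }s\pm h\in\mathcal Q.\tag{2}$$

Then $\Phi\circ\psi+\beta^3f$ is a $(\nu'+\beta^3\nu)$-barrier for the closure of $\psi^{-1}(\operatorname{int}\mathcal L)$.

**Conic hull** ([1, Proposition 5.1.4]). If $f$ is a $\nu$-barrier for $\mathcal C$, then $400\,(f(z/z_0)-2\nu\ln z_0)$ is an $800\nu$-LHSCB for the closed conic hull of $\{1\}\times\mathcal C$.

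## 3 Augmented Sparsity

**Definition 1** ([5]). A matrix $H=D+UU^\top-VV^\top$ is *augmented-sparse* if $D$ is sparse, $U$ and $V$ have few columns, and $D-VV^\top\succ0$.

Such a block can be replaced in the KKT system by a sparse quasidefinite one, with one extra row for each column of $U$ and $V$ [5].

**Lemma 1.** *Let $H=cI+L\succ0$ with $c>0$ and $\operatorname{rank}L\le k$. Then $H$ and $H^{-1}$ are augmented-sparse, with $D$ a multiple of the identity and at most $k$ columns in total.*

*Proof.* Split the spectral decomposition of $L$ by sign as $UU^\top-VV^\top$. Each eigenvalue of $cI-VV^\top$ is either $c$ or an eigenvalue of $H$, and so is positive. The same argument applies to $H^{-1}$, since $H^{-1}-c^{-1}I$ has the same rank as $L$. ∎

## 4 A Class of Nonsymmetric Cones

### 4.1 Envelope cones

The cones are parametrized by smooth maps $\varphi:[-1,1]^2\to\mathbb R^n$ and $p,q:[0,1]\to\mathbb R^n$. For $\theta=(\theta_0,\theta_1)$, put

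$$\ell_\theta(t)=(1-t)\theta_0+t\theta_1,\qquad \gamma_\theta(t)=\ell_\theta(t)+t(1-t)\langle p(t),\varphi(\theta)\rangle.$$

Let $\delta\in(0,1]$ be the absolute constant fixed in Appendix A. We call the data *admissible* if

$$\|D^i\varphi[h,\dots,h]\|\le\|h\|^i,\qquad\|p^{(i)}\|\le\delta,\qquad\|q^{(i)}\|\le\delta\qquad(0\le i\le3),\tag{3}$$

and, for all $t$ and $\theta$,

$$\langle q(t),\varphi(\theta)\rangle=2\ell_\theta(t)\langle p(t),\varphi(\theta)\rangle+t(1-t)\langle p(t),\varphi(\theta)\rangle^2.\tag{4}$$

For $s=(\theta,\sigma,x)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^n$, write

$$u_i=\sigma_i-\theta_i^2,\qquad\mu=u_0+u_1,\qquad e=x-\varphi(\theta).$$

Define two polynomials or functions of $t$ that depend linearly on $s$:

$$a_s(t)=\ell_\theta(t)+t(1-t)\langle p(t),x\rangle,\qquad b_s(t)=(1-t)^2\sigma_0+t^2\sigma_1+t(1-t)\langle q(t),x\rangle.$$

**Definition 2 (Envelope cone).** For admissible data, let

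$$\mathcal G=\{s:\ \theta_i^2\le\sigma_i\le1\ (i=0,1),\ \ \|e\|\le\mu\},$$

$$\mathcal C=\{z=(s,\tau):\ s\in\mathcal G,\ \ a_s(t)^2\le b_s(t)+t(1-t)\tau\ \ \forall t\in[0,1]\}.$$

The *envelope cone* $\mathcal K_{\rm env}\subset\mathbb R^{n+6}$ is the closed conic hull of $\{1\}\times\mathcal C$.

By (3), the function $\|x-\varphi(\theta)\|+\|\theta\|^2$ is convex, so $\mathcal G$ is a convex body. The set $\mathcal C$ adds a robust convex quadratic constraint with one uncertain scalar. It is closed and convex, has interior points and contains no line. Hence $\mathcal K_{\rm env}$ is a proper cone.

By (4), $\mathcal C$ contains the points

$$z_\theta=\big(\theta,\ (\theta_0^2,\theta_1^2),\ \varphi(\theta),\ 2\theta_0\theta_1\big).$$

For $t\in[0,1]$ and $y\in\mathbb R$, the affine function

$$\rho_{t,y}(z)=b_s(t)+t(1-t)\tau-2y\,a_s(t)+y^2$$

is nonnegative on $\mathcal C$, and

$$\rho_{t,y}(z_\theta)=(y-\gamma_\theta(t))^2.\tag{5}$$

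Thus the boundary of $\mathcal C$ records which points $(t,y)$ lie on which curves $\gamma_\theta$. This is the source of both lower bounds.

The constraint $\|e\|\le\mu$ makes the worst-case value of $t$ unique, which yields a cheap barrier. Substitute $t=1/(1+\exp(-r))$ and set

$$V(s,r)=\frac{b_s(t)-a_s(t)^2}{t(1-t)},\qquad v(s)=\min_{r\in\mathbb R}V(s,r).$$

**Theorem 1.** *For all admissible data:*

*i) For $s\in\operatorname{int}\mathcal G$, the minimizer $r(s)$ is unique. Newton's method started at $r_0=\frac12\ln(u_0/u_1)$ has initial error at most $0.26$, and each error is at most the square of the preceding one.*

*ii) The function*

$$f(z)=-\ln(\tau+v(s))-125\Big[\ln(\mu^2-\|e\|^2)+\sum_{i=0,1}\ln\big(u_i(1-\sigma_i)\big)\Big]$$

*is a $751$-barrier for $\mathcal C$. Consequently $F(z_0,z)=400\,(f(z/z_0)-1502\ln z_0)$ is an LHSCB for $\mathcal K_{\rm env}$ whose parameter does not depend on $n$ or on the data.*

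*Proof.* See Appendix A. ∎

### 4.2 Sparsity exploitation

**Theorem 2.** *The Hessians of $F$ and of its conjugate barrier are augmented-sparse. Each is a positive multiple of the identity plus a matrix of rank at most $16$. Given $r(s)$ and the data with their first two derivatives, $F$, its gradient and this decomposition of its Hessian can be computed in $O(n)$ operations.*

*Proof.* The functions $a_s$ and $b_s$ are linear in $s$, so $\nabla^2_{ss}V$ has rank at most one. Therefore

$$\nabla^2v=\nabla^2_{ss}V-\frac{\nabla_sV_r\,\nabla_sV_r^\top}{V_{rr}}$$

has rank at most two, and the Hessian of $-\ln(\tau+v)$ has rank at most three. With $\Delta=\mu^2-\|e\|^2$, the $x$-block of the Hessian of $-\ln\Delta$ is $2I/\Delta+4ee^\top/\Delta^2$. No other term involves $x$.

So the $x$-block of $\nabla^2F$ is $cI$ plus a matrix of rank at most four, with $c>0$. The six remaining rows and columns raise the rank of $\nabla^2F-cI$ by at most twelve. Each vector in this description costs $O(n)$, and the splitting in Lemma 1 reduces to an eigenproblem of constant size. Finally, every Hessian of the conjugate barrier is the inverse of a Hessian of $F$, so Lemma 1 covers it as well. ∎

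An envelope cone therefore enters the KKT system as a diagonal block with at most 16 dense rows, which is factorized in $O(n)$ operations.

## 5 Exact Extended Formulations

Fix $d\ge2$, distinct primes $\pi_0,\dots,\pi_{d-2}$ and a small $\eta>0$. Define

$$c_\lambda(t)=\eta^2\sum_{j=0}^{d-2}\pi_j^{\lambda}\,t^j.$$

Let $n=3d-2$. Let $\eta\varphi(\theta)$ list the $d-1$ coefficients of $c_{\theta_1}$, followed by the $2d-1$ coefficients of $2\ell_\theta c_{\theta_1}+t(1-t)c_{\theta_1}^2$. Put

$$p(t)=\eta\,(1,t,\dots,t^{d-2},0,\dots,0),\qquad q(t)=\eta\,(0,\dots,0,1,t,\dots,t^{2d-2}).$$

Then (4) holds, and (3) holds for small $\eta$. With the first $d-1$ primes, $\eta$ can be taken inverse polynomial in $d$. The data and their first two derivatives can be evaluated in $O(n\log n)$ operations by fast convolution.

The curves are $\gamma_\theta(t)=(1-t)(\theta_0+G(t,\theta_1))$, where

$$G(t,\lambda)=\frac{\lambda t}{1-t}+t\,c_\lambda(t).$$

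We also take $\eta$ small enough that $G_{t\lambda}>0$ on $(0,1)\times(-1,1)$.

**Theorem 3.** *The resulting cone $\mathcal K_{\rm env}\subset\mathbb R^{3d+4}$ has no formulation (1) in which every factor has dimension at most $d+1$ or is a semidefinite cone of matrix order at most $d+1$. The same holds for its dual cone.*

Second-order, generalized power, power mean and relative entropy cones of any dimension have formulations over three-dimensional cones. Allowing them as factors therefore does not help.

The proof shows that a kernel of low rank cannot detect the incidences between points and curves. Let $\Theta=(-1,1)^2$, write $\xi=(t,y)$ with $0<t<1$, and define

$$Z=\{(\xi,\theta):\ y=\theta_0+G(t,\theta_1),\ \theta\in\Theta\}.$$

Both projections of the three-dimensional manifold $Z$ are open maps. Let $\Xi$ be its projection onto the $\xi$-plane. For open $O\subset Z$, write $O_\Xi$ and $O_\Theta$ for the projections of $O$.

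A *kernel of rank $k$* is a function $\langle\alpha(\xi),\beta(\theta)\rangle$, where $\alpha:\Xi\to\mathbb R^k$ and $\beta:\Theta\to\mathbb R^k$ are continuous at every point of dense $G_\delta$ sets $\Xi_0$ and $\Theta_0$. It is *active* at a point of $Z$ if that point is a limit of pairs in $\Xi_0\times\Theta_0$ at which the kernel is nonzero. The active points form a closed set.

**Lemma 2.** *Suppose that a kernel of rank $k$ vanishes on $Z$ and is active on a nonempty open subset of $Z$. Then there are a nonempty open $O\subset Z$ and $C^{k+2}$ maps $\alpha:O_\Xi\to\mathbb R^k$, $\beta:O_\Theta\to\mathbb R^k$ whose kernel vanishes on $O$ and is active on $O$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *Under the hypothesis of Lemma 2, $k\ge d+2$.*

*Proof.* Take $O,\alpha,\beta$ from Lemma 2. Shrink $O$ until the span $E$ of $\alpha(O_\Xi)$ has minimal dimension $m\le k$. Then $\alpha$ spans $E$ on every nonempty open subset of $O_\Xi$. By activity, $m\ge1$ and $\beta(\theta)\not\perp E$ for some $\theta\in O_\Theta$. Shrink $O$ again so that this holds on all of $O_\Theta$. Suppose that $m\le d+1$.

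Introduce jet variables $y_0=y,y_1,y_2,\dots$ and the total derivative $\mathcal D=\partial_t+\sum_iy_{i+1}\partial_{y_i}$. In a basis of $E$, form the Wronskian

$$\mathcal W=\det(\alpha,\mathcal D\alpha,\dots,\mathcal D^{m-1}\alpha).$$

For fixed $\xi$, it is a polynomial in $y_1,\dots,y_d$. Along the curve of $\theta$, the vector $\alpha$ is orthogonal to $\beta(\theta)$, so it stays in a hyperplane of $E$. Hence, for each $\xi\in O_\Xi$, the polynomial $\mathcal W$ vanishes at

$$y_i=\partial_t^iG(t,\lambda)\qquad(i\in[d])\tag{6}$$

for all $\lambda$ in an interval.

The vector (6) is an invertible linear image of $(\lambda,\pi_0^\lambda,\dots,\pi_{d-2}^\lambda)$. Indeed, $t\,c_\lambda$ has degree $d-1$ and no constant term, so the $d$-th derivative determines $\lambda$ and the others then determine $c_\lambda$. By unique factorization of integers, the monomials in these $d$ functions are distinct functions of the form $\lambda^aM^\lambda$. These are linearly independent on every interval. Therefore $\mathcal W$ vanishes identically.

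Let $j$ be the largest integer such that $\alpha,\dots,\mathcal D^{j-1}\alpha$ are independent at some jet, so that $1\le j<m$. Near that jet, let $S$ be the orthogonal projector onto their span. It is a $C^2$ function of $(t,y_0,\dots,y_{j-1})$. By maximality, the span contains $\mathcal D^j\alpha$ for every value of $y_j$, so $\mathcal DS=0$ for every value of $y_j$.

Thus $S$ is annihilated by $\partial_{y_{j-1}}$ and by $\mathcal D_0=\partial_t+\sum_{i<j-1}y_{i+1}\partial_{y_i}$. Since $[\partial_{y_{i+1}},\mathcal D_0]=\partial_{y_i}$, it is annihilated by every $\partial_{y_i}$, and then by $\partial_t$. So $S$ is locally constant, and $\alpha$ lies in a fixed $j$-dimensional subspace on an open set. This contradicts the choice of $E$. ∎

*Proof of Theorem 3.* Suppose that such a formulation of $\mathcal K_{\rm env}$ exists. Replace the product cone by its smallest face containing all feasible slack vectors, and work in the span of that face. A face of a product is a product of faces, and a face of a semidefinite cone is a smaller semidefinite cone. So the size bounds persist, and Slater's condition now holds.

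We follow the factorization argument of [8]. For $\theta\in\Theta$, let $\beta(\theta)$ be the slack vector of least norm above the point $(1,z_\theta)$. For $\xi=(t,y)\in\Xi$, the homogenization of $\rho_{t,(1-t)y}$ has infimum zero on $\mathcal K_{\rm env}$. By conic duality, it equals the inner product of the slack vector with some multiplier in the dual product cone. Let $\alpha(\xi)$ be the multiplier of least norm.

Both selections come from set-valued maps with closed graphs and nonempty convex values. Their norms are therefore finite and lower semicontinuous, and hence continuous at each point of a dense $G_\delta$ set. At such a point the selection itself is continuous, because the element of least norm is unique.

By (5),

$$\sum_{j=1}^N\langle\alpha_j(\xi),\beta_j(\theta)\rangle=(1-t)^2\big(y-\theta_0-G(t,\theta_1)\big)^2.\tag{7}$$

Each term is nonnegative and so vanishes on $Z$. For a semidefinite factor, this forces the matrix product $\alpha_j\beta_j$ to vanish on $Z$. We then split the term into the diagonal entries of $\alpha_j\beta_j$, each of which has rank at most the matrix order.

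Thus (7) is a finite sum of kernels of rank at most $d+1$, all vanishing on $Z$. The sum is positive off $Z$, so every point of $Z$ is active for one of them. Finitely many closed sets cover $Z$, so one of them has interior. This contradicts Lemma 3.

For the dual cone, exchange the roles of the points and the inequalities. The right-hand side of (7) is unchanged. ∎

The obstruction does not depend on transcendental data. The polynomial $\mathcal W$ has degree less than $M=(d+1)^2$. Replacing $\pi_j^\lambda$ by $\lambda^{M^{j+1}}$ keeps the monomials of such degree distinct, so for small enough $\eta$ we obtain a semialgebraic cone satisfying Theorem 3.

## 6 Approximate Extended Formulations

We next show that the advantage of the natural formulation survives approximation.

**Theorem 4.** *There is a constant $c>0$ with the following property. For every sufficiently large power of two $n$, there are admissible data such that:*

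*i) The data and their first two derivatives can be evaluated in $O(n)$ operations from a table of polynomial size.*

*ii) Every formulation (1) of a set within Hausdorff distance $n^{-15}$ of $\mathcal C$ has a KKT graph of treewidth at least $cn$.*

*Proof.* **The data.** Let $t_i=(n+i)/(4n)$ for $i\in[n]$. Let $\Lambda$ consist of the $n^3$ points $\theta$ with

$$\theta_0=\frac{j}{8n^2},\qquad\theta_1-\theta_0=\frac{l}{2n}\qquad(j\in[n^2],\ l\in[n]).$$

Each value $\ell_\theta(t_i)$ belongs to $Y=\{j/(8n^2):j\in[3n^2]\}$. We thus have $3n^3$ points $(t_i,y)$ with $y\in Y$, together with $n^3$ lines and $n^4$ incidences.

Let $Q$ be the symmetric orthogonal Walsh–Hadamard matrix, so that $P=(I+Q)/2$ is an orthogonal projector. Denote its columns by $P_i$. Draw independent standard Gaussian vectors $g_\theta\in\mathbb R^n$ for $\theta\in\Lambda$. Let $\chi$ be a smooth even bump function, supported in $[-1,1]$ and equal to one near zero. With $\eta=n^{-7}$, set $p=0$ and

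$$q(t)=\eta\sum_{i\in[n]}\chi\big(16n(t-t_i)\big)P_i,\qquad\varphi(\theta)=\eta\sum_{\theta'\in\Lambda}\chi\big(32n^2\|\theta-\theta'\|\big)(I-P)g_{\theta'}.$$

The bumps in each sum have disjoint supports, which gives i). Since $\langle q,\varphi\rangle=0$, identity (4) holds. With probability tending to one, all $\|g_\theta\|\le2\sqrt n$, and then (3) holds for large $n$.

**Splitting a formulation.** Put $\epsilon=n^{-15}$. Suppose that a set $\mathcal C'$ within distance $\epsilon$ of $\mathcal C$ has a formulation of treewidth $w\le n/12-1$. Apply the separator property of Section 2.1 to the $n$ coordinates of $x$. Let $J$ be the set of those coordinates in the first part, so that $n/4\le|J|\le3n/4$.

The rows of a cone form a clique, so they meet at most one part. Assign each cone to that part, or to the second part if it meets neither. Let $\omega$ collect:

- the variables in the separator;
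- for each row in the separator, the sum of its terms from the part opposite to its cone;
- the five coordinates $\theta,\sigma,\tau$.

Then $\omega$ has at most $w+6$ entries, and the two parts interact only through $\omega$. Writing $z=(x_J,\bar z)$, there are convex sets $\mathcal C_1,\mathcal C_2$ with

$$\mathcal C'=\{z:\ \exists\,\omega,\ \ (x_J,\omega)\in\mathcal C_1,\ \ (\bar z,\omega)\in\mathcal C_2\}.\tag{8}$$

**A matrix of low rank.** For each $\theta\in\Lambda$, choose $z'_\theta\in\mathcal C'$ within $2\epsilon$ of $z_\theta$, and a witness $\omega_\theta$ in (8). Fix a point $(t_i,y)$ and write $\rho_{t_i,y}=\rho_1+\rho_2$, where $\rho_1$ collects the terms in $x_J$. The linear part of $\rho_{t_i,y}$ has norm at most $2$, so $\rho_{t_i,y}\ge-2\epsilon$ on $\mathcal C'$.

Take two convex combinations of the $z'_\theta$ whose witnesses have the same average. By (8), the $x_J$-part of the first and the $\bar z$-part of the second form a point of $\mathcal C'$. Linear programming duality therefore gives a vector $\lambda$ with

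$$\min_\theta\big(\rho_1(z'_\theta)-\langle\lambda,\omega_\theta\rangle\big)+\min_\theta\big(\rho_2(z'_\theta)+\langle\lambda,\omega_\theta\rangle\big)\ge-2\epsilon.$$

Define $M_{(t_i,y),\theta}$ as $\langle\lambda,\omega_\theta\rangle$ plus the first minimum. The matrix $M$ has rank at most $w+7$, and

$$0\le\rho_1(z'_\theta)-M_{(t_i,y),\theta}\le\rho_{t_i,y}(z'_\theta)+2\epsilon.$$

Let $N_J=P\,\Pi_J(I-P)$, where $\Pi_J$ is the coordinate projector onto $J$. Then $\rho_1(z_\theta)=t_i(1-t_i)\eta^2(N_Jg_\theta)_i$. At an incidence, $\rho_{t_i,y}(z_\theta)=0$ by (5), so

$$\big|M_{(t_i,\ell_\theta(t_i)),\theta}-t_i(1-t_i)\,\eta^2(N_Jg_\theta)_i\big|\le10\epsilon.$$

Let $S_\theta\in\{\pm1\}^n$ list the signs of $M$ at the incidences of $\theta$, counting zero as positive. Since $t_i(1-t_i)\ge3/16$ and $\epsilon/\eta^2=1/n$, for large $n$ we obtain

$$\|(S_\theta\circ N_Jg_\theta)_-\|\le1\qquad\forall\theta\in\Lambda.\tag{9}$$

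**Counting.** Now fix $J$ and the signs $S_\theta$ in advance. The off-diagonal entries of $P$ have square $1/(4n)$, so

$$\|N_J\|_F^2=\sum_{i\in J,\ j\notin J}P_{ij}^2\ge\frac{3n}{64}.$$

The left-hand side of (9) is a $1$-Lipschitz function of $g_\theta$. Its second moment is $\|N_J\|_F^2/2\ge3n/128$, and its variance is at most one. By Gaussian concentration, it is at most one with probability at most $\exp(-n/100)$ for large $n$. By independence, (9) has probability at most $\exp(-n^4/100)$.

The entries at the incidences of a matrix of rank at most $k$ are $n^4$ quadratic polynomials in $L=4n^3k$ variables. For $L\le n^4$, Warren's bound [19] allows at most $(16\mathrm e\,n^4/L)^L$ sign patterns. If $k=\lfloor c_1n\rfloor$ for a small absolute constant $c_1$, this is at most $\exp(n^4/200)$.

A union bound over these patterns and the at most $2^n$ sets $J$ shows that, with probability tending to one, (9) fails for all of them. For such data $w+7>\lfloor c_1n\rfloor$, which proves ii). ∎

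Every such formulation thus needs $\Omega(n^3)$ operations for one sparse LDL factorization. This is the cost of treating the original cone as a dense block, whereas Theorem 2 gives $O(n)$.

## 7 Conclusion

We have shown that augmented sparsity reaches constraints that extended formulations cannot. Envelope cones have a constant barrier parameter, a scalar plus low-rank Hessian, and a barrier evaluated by one quadratically convergent root search. Yet exact modelling can require a cone of linear dimension, and approximate modelling can require linear treewidth. For solvers, a generic interface for augmented-sparse Hessians therefore cannot be replaced by a modelling layer over any library of cones of bounded dimension.

The results have some limits. The cones were designed for the separation, the constants are large, and we report no numerical experiments. The data in Theorem 4 are random and occupy $O(n^4)$ table entries, so an explicit example would be of interest. Theorem 3 does not exclude semidefinite blocks of order greater than $d+1$.

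## A Proof of Theorem 1

**A barrier for $\mathcal G$.** The function $f_0=-\sum_i\ln(u_i(1-\sigma_i))$ is a $4$-barrier for $\{s:\theta_i^2\le\sigma_i\le1\}$. Dots will denote derivatives along a direction $h$. The map $\psi(s)=(\mu,e)$ satisfies

$$-D^2\psi[h,h]=\big(2\|\dot\theta\|^2,\ D^2\varphi[\dot\theta,\dot\theta]\big),\qquad-D^3\psi[h,h,h]=\big(0,\ D^3\varphi[\dot\theta,\dot\theta,\dot\theta]\big).$$

If $s\pm h$ lie in this domain, then $\|\dot\theta\|\le\sqrt2$. By (3), $\psi$ is concave with respect to the second-order cone and satisfies (2) with $\beta=1$. Hence $f_1=f_0-\ln(\mu^2-\|e\|^2)$ is a $6$-barrier for $\mathcal G$.

**Feasible directions.** Let $s\in\operatorname{int}\mathcal G$ and $s\pm h\in\mathcal G$. From $u_i\pm\dot u_i-\dot\theta_i^2\ge0$ we get

$$|\dot u_i|\le u_i,\qquad\dot\theta_i^2\le u_i.$$

Taylor's formula and the constraints at $s\pm h$ give

$$2\|\dot e\|\le\|e(s+h)\|+\|e(s-h)\|+\|\dot\theta\|^2\le2\mu-\|\dot\theta\|^2.$$

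So $\|\dot e\|\le\mu$. Since $\mu\le2$, we also have $\|\dot x\|\le\mu+\sqrt\mu\le3\sqrt\mu$.

**Derivatives of $V$.** Using (4), we find

$$V=\kappa-2\theta_0\theta_1+R,$$

$$\kappa=u_0\exp(-r)+u_1\exp(r),\qquad R=\langle q-2\gamma_\theta p,\,e\rangle-t(1-t)\langle p,e\rangle^2.$$

By (3) and the bounds above, $R$, $\dot R$ and their first three $t$-derivatives are $O(\delta\mu)$, with absolute constants. Moreover, $\partial_r=t(1-t)\partial_t$ and $\mu\,t(1-t)\le\kappa$. Hence the $r$-derivatives of $R$ and $\dot R$ of orders one to three are $O(\delta\kappa)$.

Since $V$ is quadratic in $s$, its third derivative along $h$ vanishes, and $\ddot V=-2B^2$, where

$$B=\dot\theta_0\exp(-r/2)+\dot\theta_1\exp(r/2)+\sqrt{t(1-t)}\,\langle p,\dot x\rangle.$$

This gives $|B_r|\le\sqrt{\kappa/2}+O(\delta\sqrt\kappa)$. We fix $\delta$ so small that

$$|R_r|\le\tfrac14\kappa,\qquad V_{rr}\ge\tfrac34\kappa,\qquad|V_{rrr}|,\ |\dot V_r|,\ |\dot V_{rr}|\le\tfrac54\kappa,\qquad|B_r|\le\sqrt\kappa.\tag{10}$$

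**Part i).** The function $V(s,\cdot)$ is coercive and has positive second derivative, so $r(s)$ is unique and smooth. Since $V_r=\kappa\tanh(r-r_0)+R_r$, we have $|r(s)-r_0|\le\operatorname{artanh}\frac14<0.26$.

By (10), $|V_{rrr}|\le MV_{rr}$ with $M=5/3$. A Newton step therefore maps an error $\varepsilon$ to at most $(\exp(M\varepsilon)-1-M\varepsilon)/M$. This is at most $\varepsilon^2$ when $\varepsilon\le0.26$.

**Part ii).** The function $v$ is a minimum of concave functions, so it is concave. Differentiating $V_r=0$ gives $\dot r=-\dot V_r/V_{rr}$, so $|\dot r|\le5/3$. Further differentiation gives

$$X:=-D^2v[h,h]=2B^2+V_{rr}\dot r^2,$$

$$D^3v[h,h,h]=-12BB_r\dot r+3\dot V_{rr}\dot r^2+V_{rrr}\dot r^3.$$

By (10), $X\ge\frac34\kappa\dot r^2$ and $X\ge\sqrt6\,|B|\sqrt\kappa\,|\dot r|$. Consequently,

$$|D^3v[h,h,h]|\le\frac{12}{\sqrt6}X+\frac43\Big(\frac{15}4+\frac{25}{12}\Big)X\le15X.$$

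So $\tau+v(s)$ satisfies (2) on $\mathcal G\times\mathbb R$ with $\mathcal L=\mathbb R_+$ and $\beta=5$. The interior of $\mathcal C$ is $\{s\in\operatorname{int}\mathcal G,\ \tau+v(s)>0\}$. The composition rule shows that $f=-\ln(\tau+v)+125f_1$ is a $751$-barrier for $\mathcal C$, and the conic hull rule gives $F$. ∎

## B Proof of Lemma 2

A *field* is a continuous map into the subspaces of $\mathbb R^k$ of a fixed dimension. We enlarge the lines spanned by $\alpha$ and $\beta$ to fields of increasing regularity. Let $O$ be an open subset of $Z$ on which the kernel is active. We shrink it finitely many times.

**The basic step.** Let $U$ be a field on a dense subset $\Xi'$ of $O_\Xi$. Call $\theta\in O_\Theta$ *good* if $\Xi'$ is dense in the fibre $\{\xi:(\xi,\theta)\in O\}$, and suppose that good $\theta$ exist. For good $\theta$, put

$$\Sigma(\theta)=\operatorname{span}\{U(\xi):\ \xi\in\Xi',\ (\xi,\theta)\in O\}.$$

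Choose a good $\theta^*$ at which $\dim\Sigma$ is largest. Finitely many points $\xi_i\in\Xi'$ of its fibre suffice to span $\Sigma(\theta^*)$. The fibres of nearby good $\theta$ contain points of $\Xi'$ close to the $\xi_i$.

Hence $\Sigma$ has the same maximal dimension at all good points of a neighbourhood $\Omega$ of $\theta^*$. The same argument at each of these points shows that $\Sigma$ is continuous there. Restrict $O$ to $\theta\in\Omega$ and set $W=\Sigma^\perp$.

Then $W$ is a field on the good points, and it is orthogonal to $U$ on $O$. It contains every vector that was already orthogonal to $U$ along the fibre. The step applies equally with $\xi$ and $\theta$ exchanged.

**Continuity.** Start with $U=\operatorname{span}\alpha$ on $\Xi'=\{\xi\in\Xi_0\cap O_\Xi:\alpha(\xi)\ne0\}$. By activity, $\Xi'$ is comeagre in $O_\Xi$.

For every point $(t,y)$, good curves are dense among the curves through it. To see this, note that

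$$(\lambda,t')\mapsto\big(t',\ y-G(t,\lambda)+G(t',\lambda)\big)$$

is a local diffeomorphism for $t'\ne t$, because $G_{t\lambda}>0$. The preimage of the meagre set $O_\Xi\setminus\Xi'$ is therefore meagre. By the Kuratowski–Ulam theorem, the curve is good for all $\lambda$ outside a meagre set.

The basic step gives a field $W\ni\beta$ on a dense set of $\theta$. For the reversed step, every $\xi$ is good by the preceding paragraph. It therefore gives a field $U$ on an entire open set. A third step gives a field $W$ on an entire open set.

We now have fields on $O_\Xi$ and $O_\Theta$, orthogonal on $O$, that contain $\alpha$ and $\beta$ on dense sets. By continuity, they contain $\alpha$ and $\beta$ at all points of $\Xi_0$ and $\Theta_0$ in their domains.

**Smoothness.** For $\chi\in C_c^\infty(O)$, consider the generalized Radon transform

$$(\mathcal Rg)(\theta)=\int\chi(t,\theta)\,g\big(t,\theta_0+G(t,\theta_1)\big)\,dt.$$

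The condition $G_{t\lambda}\ne0$ says that its rotational curvature does not vanish. Thus $\mathcal R$ and its adjoint are Fourier integral operators of order $-1/2$, associated with local canonical graphs. They map $H^s_{\rm loc}$ into $H^{s+1/2}_{\rm loc}$ [20].

Suppose that the orthogonal projector $P_U$ onto $U$ lies in $H^s_{\rm loc}$. This holds initially with $s=0$. In the basic step, choose $\chi\ge0$ positive at the points $(\xi_i,\theta^*)$, and put $M=\mathcal RP_U$.

The matrix $M$ is continuous, positive semidefinite and in $H^{s+1/2}_{\rm loc}$. Its range lies in $\Sigma$ and equals $\Sigma$ at $\theta^*$, and hence also near $\theta^*$. There $P_W$ is the spectral projector of $M$ for the isolated eigenvalue zero, which is a smooth function of $M$. Smooth functions preserve $L^\infty_{\rm loc}\cap H^{s+1/2}_{\rm loc}$ [21], so $P_W\in H^{s+1/2}_{\rm loc}$.

Alternating this step gains half a derivative each time, and only enlarges the fields. After finitely many steps, Sobolev embedding makes both fields $C^{k+2}$.

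Finally, choose local $C^{k+2}$ frames for $U$ and $W$. The kernel of each pair of frame vectors vanishes on $O$. Since the fields contain $\alpha$ and $\beta$ on $\Xi_0$ and $\Theta_0$, each point of $O$ is active for some pair. These finitely many closed sets cover $O$, so one of them contains a nonempty open set. The corresponding pair of frame vectors proves the lemma. ∎
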